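\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Frequency leakage of real tensor neural networks for high-dimensional plane waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The frequencies of a tensor neural network (TNN) lie in the Cartesian product of the frequency sets of its component functions. We ask how well a network of given rank can suppress the unwanted points of this product. For the canonical polyadic (CP) format with real components, we show that the least squared relative $L_2$ error of a rank-$r$ approximation to a Fourier mode with $d$ nonzero frequency entries is exactly
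\[
2^{1-d}\sum_{n\ge r}\binom{d-1}{n}.
\]
The error therefore has a sharp transition at $r=d/2$. The infimum is not attained for any $2\le r<d$, and the formula gives the optimal bound on the energy that every such network leaks into sign-reflected frequencies. We then treat arbitrary sums of waves with distinct one-dimensional frequencies, a class that includes all periodic ridge functions of mean zero. Their error lies between the Fourier tails after $4r/d$ and $\lfloor r/d\rfloor$ terms. Thus $m$ waves of equal amplitude need real CP rank of order $md$ even at constant accuracy, although their complex CP rank and tensor train ranks are $2m$.
\end{abstract}

\section{Introduction}

Separation of variables is one of the main tools for computing in high dimensions \cite{BM02,BM05}. Tensor neural networks (TNNs) implement it by assigning a small network to each variable and combining the outputs in the canonical polyadic (CP) or tensor train (TT) format \cite{WJX,Vemuri}. Like other networks, they learn high frequencies slowly \cite{Rahaman,HQY}. Huang, Qiu and You \cite{HQY} address this difficulty by extracting frequencies from the one-dimensional components and feeding them back as Fourier features. Their method rests on the fact that the spectrum of the output is contained in the Cartesian product of the component spectra. They point out that this product also contains spurious frequencies, and argue that including these among the features does no harm to training.

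This leaves a question about the output itself. \emph{If the components have exactly the right frequencies, how much of the spurious part of the product can a network of rank $r$ cancel?} The basic case is the plane wave $\cos(2\pi\bm k\cdot\bm x)$ with all $k_i\ne0$. A real component containing $k_i$ also contains $-k_i$, so the product has $2^d$ points, of which only two are wanted. The tests of dimension six and higher in \cite{HQY} do not meet this situation, since each of their modes involves a single spatial variable.

Exact representations of plane waves are well understood. Beylkin, Mohlenkamp and Monz\'on found that $d$ real products suffice \cite{BM05,MM}. The multilinear Alder--Strassen bound shows that $d$ are necessary, and that $m$ independent waves need $md$; see Li \cite[Proposition 3.5]{Li}. However, exact rank gives no lower bound on approximation errors. For instance, $x_1+\dots+x_d$ is a limit of functions of rank two. Bounds from matrix unfoldings, or from any other polynomial equations for low rank, vanish at $r=2$ for a single wave, because the wave has complex rank two.

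To our knowledge, the nontrivial errors were previously known in two cases. The case $r=1$ follows from work on orthogonal tensors and Chebyshev forms \cite{LNSU,AKU}. For $d=3$, Yarotsky, Golikov and Gusev \cite[Proposition 2]{YGG} recently obtained the squared relative errors $3/4$, $1/4$, $0$ at ranks $1,2,3$ in a study of modular addition. The absence of a best rank-two approximation in that case goes back to de Silva and Lim \cite{dSL}.

In this work, we determine the error for every dimension and every rank (Theorem~\ref{thm:wave}), and derive from it a sharp leakage inequality for all real CP networks (Corollary~\ref{cor:leak}). We then prove that sharing terms among many waves saves at most a constant factor in rank, however many waves there are (Theorem~\ref{thm:sum}). Our lower bounds build on the substitution method, which removes one term of a decomposition at a time; see \cite{AFT} for rank and \cite{BL} for border rank. That method follows one restriction of the tensor. We follow all branches of an orthogonal splitting and add up their energies. In the language of quantum information, this is unambiguous state discrimination \cite{Chefles} by adaptive local measurements, although no result from that subject is needed.

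The paper proceeds as follows. Section~\ref{sec:tnn} fixes the notation and recalls two constructions. Section~\ref{sec:one} treats a single wave, and section~\ref{sec:many} treats multi-scale sums. Section~\ref{sec:ex} evaluates the bounds for several PDEs, and section~\ref{sec:con} concludes.

\section{Tensor Neural Networks and their Frequency Sets}\label{sec:tnn}

In section~\ref{sec:low}, we define the approximation error of the CP format. The components are arbitrary real functions, so our lower bounds hold for every depth, width, activation and feature map. Section~\ref{sec:rep} collects the constructions used for the upper bounds.

\subsection{Low-rank Approximation with Real Components}\label{sec:low}

Let $\Omega=(0,1)^d$, and let $\|\cdot\|$ be the $L_2$ norm in the relevant variables. Define
\[
\M_r=\Big\{\sum_{\alpha=1}^r\prod_{i=1}^d f_{i,\alpha}(x_i)\ \Big|\ f_{i,\alpha}\in L_2((0,1);\mathbb R)\Big\},
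\qquad E_r(u)=\inf_{F\in\M_r}\|u-F\|,
\]
with $\M_0=\{0\}$. The \emph{real border rank} of $u$ is the least $r$ with $E_r(u)=0$. We call an operator \emph{real} if it maps real functions to real functions. The set $\M_r$ is preserved by real scalars and by tensor products of bounded real operators.

The contraction of a function $R$ in its last variable is
\[
R[v]=\int_0^1R(x_1,\dots,x_d)\,v(x_d)\,\mathrm dx_d .
\]
For any orthonormal family $(v_\ell)$, real or complex, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|R\|^2\ge\sum_\ell\|R[v_\ell]\|^2 .
\end{equation}

\begin{definition}
Let $\bm k\in\mathbb Z^d\setminus\{0\}$ and $\phi\in\mathbb R$. The associated \emph{plane wave} of unit norm is
\[
\psi_{\bm k,\phi}(\bm x)=\sqrt2\cos(2\pi\bm k\cdot\bm x+\phi).
\]
The \emph{order} of $\bm k$ is its number of nonzero entries. Its \emph{mirror set} is
\[
\mathbb O(\bm k)=\{\pm k_1\}\times\dots\times\{\pm k_d\}.
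\]
\end{definition}

The mirror set is the Cartesian product of the one-dimensional frequency sets of $\psi_{\bm k,\phi}$, in the sense of \cite[Section 4.2]{HQY}. Let $P_{\bm k}$ be the orthogonal projection onto the Fourier modes in $\mathbb O(\bm k)$. It is a tensor product of real projections, and hence
\begin{equation}\label{eq:proj}
P_{\bm k}\M_r\subset\M_r .
\end{equation}

\subsection{Representations of Plane Waves}\label{sec:rep}

The function $\cos(\theta_1+\dots+\theta_d)$ is a sum of two complex products. It is also an entry of the product of the $2\times2$ rotation matrices with angles $\theta_i$, so its real TT ranks are at most two. For the real CP format we use the following lemma. Both constructions are known; compare \cite{BM02,BM05,MM}.

\begin{lemma}\label{lem:con}
\emph{(i)} For all $\theta_1,\dots,\theta_d\in\mathbb R$,
\[
\cos(\theta_1+\dots+\theta_d)=\frac{2^{d-1}}d\sum_{\ell=0}^{d-1}(-1)^\ell\prod_{i=1}^d\cos\Big(\theta_i+\frac{\pi\ell}d\Big).
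\]
\emph{(ii)} Let $a_i,b_i\in L_2(0,1)$ be real, and write
\[
A(t)=\prod_{i=1}^d\big(a_i(x_i)+tb_i(x_i)\big)=\sum_{n\ge0}t^nD_n .
\]
Then every real linear combination of $D_0,\dots,D_{r-1}$ lies in the closure of $\M_r$.
\end{lemma}

\begin{proof}
For (i), expand the cosines into exponentials. A term with $n$ negative signs is multiplied by $\sum_\ell\ee^{-2\pi\ii n\ell/d}$, which equals $d$ for $n\in\{0,d\}$ and vanishes otherwise. For (ii), we have
\[
D_n=\lim_{h\to0}\frac1{n!\,h^n}\sum_{\ell=0}^n(-1)^{n-\ell}\binom n\ell A(\ell h).
\]
For $n<r$, these differences all use the same $r$ products $A(0),A(h),\dots,A((r-1)h)$.
\end{proof}

\section{Frequency Leakage of Tensor Neural Networks}\label{sec:one}

We first study the real part of an arbitrary complex product. This covers non-integer wave vectors and separable envelopes. We then specialize to Fourier modes.

\subsection{Real Parts of Product Functions}

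Let $g_1,\dots,g_d\in L_2((0,1);\mathbb C)$ have unit norm, and set
\[
u_\phi=\re\Big(\ee^{\ii\phi}\prod_{i=1}^dg_i(x_i)\Big),\qquad
p_i=\frac12\Big(1-\Big|\int_0^1g_i^2\Big|\Big)\in\Big[0,\frac12\Big].
\]
Multiplying $g_i$ by a constant of modulus one only shifts $\phi$, so we assume that $\int g_i^2\ge0$. Writing $g_i=a_i+\ii b_i$ with $a_i,b_i$ real, we then have
\begin{equation}\label{eq:ab}
a_i\perp b_i,\qquad\|a_i\|^2=1-p_i,\qquad\|b_i\|^2=p_i .
\end{equation}
Let $V_i$ be a real two-dimensional space containing $a_i$ and $b_i$. By \eqref{eq:ab}, every orthonormal basis $v,w$ of $V_i$ satisfies
\begin{equation}\label{eq:q}
\Big|\int g_iw\Big|^2=q,\qquad\Big|\int g_iv\Big|^2=1-q,\qquad\text{for some }q\in[p_i,1-p_i].
\end{equation}
Put $e_d(r)=\inf_\phi E_r(u_\phi)^2$, and define $e_{d-1}(r)$ in the same way from $g_1,\dots,g_{d-1}$.

\begin{lemma}\label{lem:rec}
For $d\ge2$ and $r\ge1$,
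\[
e_d(r)\ge(1-p_d)\,e_{d-1}(r)+p_d\,e_{d-1}(r-1).
\]
\end{lemma}

\begin{proof}
Let $F\in\M_r$ have components $f_{i,\alpha}$. Choose an orthonormal basis $v,w$ of $V_d$ with $w\perp f_{d,1}$. Then $F[v]$ has at most $r$ terms, and $F[w]$ has at most $r-1$. By \eqref{eq:q}, there are phases $\phi',\phi''$ such that
\[
u_\phi[v]=\sqrt{1-q}\,\re\big(\ee^{\ii\phi'}g_1\cdots g_{d-1}\big),\qquad
u_\phi[w]=\sqrt q\,\re\big(\ee^{\ii\phi''}g_1\cdots g_{d-1}\big).
\]
Hence \eqref{eq:bessel} yields
\begin{equation}\label{eq:split}
\begin{split}
\|u_\phi-F\|^2&\ge\|u_\phi[v]-F[v]\|^2+\|u_\phi[w]-F[w]\|^2\\
&\ge(1-q)\,e_{d-1}(r)+q\,e_{d-1}(r-1).
\end{split}
\end{equation}
The claim follows because $q\ge p_d$ and $e_{d-1}(r-1)\ge e_{d-1}(r)$.
\end{proof}

The next theorem shows that this recursion loses nothing. Let $X_1,\dots,X_d$ be independent Bernoulli variables with $\PP(X_i=1)=p_i$. We write
\[
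N_n=X_1+\dots+X_n,\qquad\beta_n(r)=\PP\big(N_n\in\{r,r+2,r+4,\dots\}\big).
\]

\begin{theorem}\label{thm:gen}
For all $d\ge1$, $r\ge0$ and $\phi\in\mathbb R$,
\[
\beta_d(r+1)\le E_r(u_\phi)^2\le\beta_d(r),
\]
and the first inequality is an equality for some $\phi$. If $p_d=1/2$, then for every $\phi$,
\begin{equation}\label{eq:exact}
E_r(u_\phi)^2=\tfrac12\,\PP(N_{d-1}\ge r).
\end{equation}
\end{theorem}

\begin{proof}
With $D_n$ as in Lemma~\ref{lem:con}(ii), we have $u_\phi=\sum_n\cos(\phi+n\pi/2)D_n$. By \eqref{eq:ab}, the products $\prod_{i\in I}b_i\prod_{i\notin I}a_i$, for $I\subset\{1,\dots,d\}$, are mutually orthogonal. Thus the $D_n$ are orthogonal and $\|D_n\|^2=\PP(N_d=n)$. Keeping the terms with $n<r$ gives
\begin{equation}\label{eq:upper}
E_r(u_\phi)^2\le\cos^2\Big(\phi+\frac{r\pi}2\Big)\beta_d(r)+\sin^2\Big(\phi+\frac{r\pi}2\Big)\beta_d(r+1).
\end{equation}
In particular, $E_r(u_\phi)^2\le\beta_d(r+1)$ for a suitable $\phi$.

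We next show that $e_d(r)\ge\beta_d(r+1)$. For $r=0$, \eqref{eq:upper} is an equality, and
\[
\beta_d(0)-\beta_d(1)=\EE(-1)^{N_d}=\prod_i(1-2p_i)\ge0 .
\]
For $d=1$ and $r\ge1$, we have $\beta_1(r+1)=0$. The other cases follow by induction on $d$ from Lemma~\ref{lem:rec} and the identity
\begin{equation}\label{eq:pascal}
\beta_d(r+1)=(1-p_d)\,\beta_{d-1}(r+1)+p_d\,\beta_{d-1}(r).
\end{equation}
Therefore $e_d(r)=\beta_d(r+1)$. Since $e_d$ is nonincreasing, $\beta_d(r+1)\le\beta_d(r)$ also holds for $r\ge1$, and \eqref{eq:upper} gives the stated upper bound.

If $p_d=1/2$, then $a_d$ and $b_d$ are orthogonal and have equal length. A rotation of $V_d$, extended by the identity on its orthogonal complement, then maps $g_d$ to $\ee^{\ii\phi}g_d$. This real isometry preserves $\M_r$, so $E_r(u_\phi)$ does not depend on $\phi$. Now \eqref{eq:pascal} gives \eqref{eq:exact}.
\end{proof}

\subsection{The Exact Error for a Fourier Mode}

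For $s\ge1$ and $r\ge0$, define the binomial tail
\[
\tau_s(r)=2^{1-s}\sum_{n\ge r}\binom{s-1}n .
\]

\begin{theorem}\label{thm:wave}
Let $\bm k\in\mathbb Z^d$ have order $s\ge1$. Then, for all $r\ge0$ and $\phi\in\mathbb R$,
\[
E_r(\psi_{\bm k,\phi})^2=\tau_s(r).
\]
A best approximation in $\M_r$ exists if and only if $r\le1$ or $r\ge s$.
\end{theorem}

\begin{proof}
Write $\psi=\psi_{\bm k,\phi}$. By \eqref{eq:proj}, any approximant $F$ can be replaced by $P_{\bm k}F$ without increasing the error. We may therefore drop the variables with $k_i=0$ and assume $d=s$. For $g_i(x)=\ee^{2\pi\ii k_ix}$ we have $p_i=1/2$, and the formula follows from \eqref{eq:exact}.

The infimum is attained for $r\le1$, since the product functions form a closed subset of the finite-dimensional space $V_1\otimes\dots\otimes V_s$. For $r\ge s$ it is attained by Lemma~\ref{lem:con}(i).

Suppose now that $2\le r<s$ and that $F$ is a best approximation. In \eqref{eq:split} we have $q=1/2$, and
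\[
\tau_s(r)=\tfrac12\tau_{s-1}(r)+\tfrac12\tau_{s-1}(r-1).
\]
Both contractions must therefore be optimal: $F[v]$ is a best rank-$r$ approximation of $\psi[v]$, and $F[w]$ is a best rank-$(r-1)$ approximation of $\psi[w]$. These two targets are nonzero multiples of plane waves of order $s-1$. Applying the first reduction $s-1-r$ times and the second $r-2$ times, we may assume that $(s,r)=(3,2)$.

Take $F=P_{\bm k}F$, with $f_{i,\alpha}\in V_i$, and let $R=\psi-F\ne0$. Since $\tau_3(1)>\tau_3(2)$, we have $F\notin\M_1$, so all six components are nonzero. The vector $v$ is then parallel to $f_{3,1}$. As $\tau_2(2)=0$, optimality of $F[v]$ means that $R[f_{3,1}]=0$. Exchanging the two terms gives $R[f_{3,2}]=0$. Because $R$ is a nonzero element of $V_1\otimes V_2\otimes V_3$, the functions $f_{3,1}$ and $f_{3,2}$ cannot span $V_3$, so they are parallel. The same argument applies to the other two variables. Hence $F\in\M_1$, a contradiction.
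\end{proof}

In particular, the real border rank of the wave is $s$. By the central limit theorem, the error falls from nearly one to nearly zero in a window of width $O(\sqrt s)$ around $r=s/2$. For $2\le r<s$, the norm of the largest term tends to infinity along every minimizing sequence. Otherwise, after applying $P_{\bm k}$, a subsequence would converge to a best approximation.

Theorem~\ref{thm:wave} also constrains the Fourier coefficients $\hat F$ of every real CP network, whatever its target.

\begin{corollary}\label{cor:leak}
For every $F\in\M_r$ and every $\bm k$ of order $s\ge1$,
\[
\sum_{\bm l\in\mathbb O(\bm k)\setminus\{\pm\bm k\}}|\hat F(\bm l)|^2\ \ge\ \tau_s(r)\sum_{\bm l\in\mathbb O(\bm k)}|\hat F(\bm l)|^2 .
\]
For each $r\ge1$ and $s$, the constant is best possible.
\end{corollary}

\begin{proof}
Let $H=P_{\bm k}F$, which we may assume is nonzero. The ratio of the two sums is
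\[
1-\frac{2|\hat F(\bm k)|^2}{\|H\|^2}
=1-\max_\phi\frac{\langle H,\psi_{\bm k,\phi}\rangle^2}{\|H\|^2}
=\min_\phi\min_{t\in\mathbb R}\|\psi_{\bm k,\phi}-tH\|^2 .
\]
By \eqref{eq:proj} and Theorem~\ref{thm:wave}, its infimum over $F$ is $\tau_s(r)$.
\end{proof}

For example, $\tau_{20}(5)=1-5036/2^{19}>0.99$. Whenever a rank-five network produces a frequency of order twenty, more than $99\%$ of its energy on the mirror set lies on the other sign patterns.

\section{Frequency Capacity of Tensor Neural Networks}\label{sec:many}

A multi-scale target contains many waves, and one term of a network can contribute to all of them. Applying Theorem~\ref{thm:wave} to each mirror set separately gives no information once $r\ge d$. Nor can the costs simply be added, since border rank is not additive under direct sums in general \cite{CGMZ}. In this section, we show that a rank-$r$ network nevertheless resolves at most $4r/d$ waves from a family of the following kind.

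\begin{definition}
A finite or countable family $\bm k^1,\bm k^2,\dots\in\mathbb Z^d$ is \emph{separated} if, for each $i$, the numbers $|k_i^1|,|k_i^2|,\dots$ are nonzero and pairwise distinct.
\end{definition}

For instance, the harmonics $\bm k^j=j\bm k$ of a frequency of order $d$ are separated. Throughout this section, we fix $d\ge3$ and a separated family.

\subsection{Elimination of Terms by Orthogonal Projections}

Let $F\in\M_r$ have components $f_{i,\alpha}$. We set aside the last variable and define
\[
W=\operatorname{span}_{\mathbb C}\Big\{\prod_{i<d}f_{i,\alpha}(x_i)\ \Big|\ 1\le\alpha\le r\Big\},\qquad
g_{i,j}(x)=\ee^{2\pi\ii k_i^jx},\qquad G_j=\prod_{i<d}g_{i,j}(x_i).
\]
Let $P_W$ be the orthogonal projection onto $W$, and put $\kappa_j=\|P_WG_j\|^2$. Our aim is to bound $\sum_j\kappa_j$.

For $B\subset\{1,\dots,r\}$, let $P_{i,B}$ be the orthogonal projection onto the span of $\{f_{i,\alpha}\mid\alpha\in B\}$. It is real, so $\|P_{i,B}\,g\|=\|P_{i,B}\,\bar g\|$ for every $g$. By separation, the functions $g_{i,j}$ and $\bar g_{i,j}$, over all $j$, form an orthonormal family. Therefore
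\begin{equation}\label{eq:trace}
\sum_j\|P_{i,B}\,g_{i,j}\|^2\le\tfrac12\operatorname{tr}P_{i,B}\le\tfrac12|B|.
\end{equation}

A \emph{state} is a tensor product $Q=Q_1\otimes\dots\otimes Q_{d-1}$ of real orthogonal projections. The initial state is the identity. To \emph{test the term $\alpha$ at the coordinate $i$}, write $Q_i=Q_i'+Q_i''$, where $Q_i''$ is the orthogonal projection onto the span of $Q_if_{i,\alpha}$. The test has two outcomes:
\begin{itemize}
\item It \emph{passes}, and $Q_i$ is replaced by $Q_i'$. Since $Q_i'f_{i,\alpha}=0$, we say that $\alpha$ is \emph{eliminated}.
\item It \emph{fails}, and $Q_i$ is replaced by $Q_i''$.
\end{itemize}
For each wave $j$, let $\PP_j$ be the law under which, given the past, the test passes with probability $\|Q_i'g_{i,j}\|^2/\|Q_ig_{i,j}\|^2$. A state with zero denominator is reached with probability zero. A \emph{rule} performs a bounded number of tests, each chosen from the earlier outcomes and from auxiliary random variables drawn in advance.

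\begin{lemma}\label{lem:rule}
For every rule and every $j$,
\[
\kappa_j\le\PP_j(\text{some term is not eliminated}).
\]
\end{lemma}

\begin{proof}
Condition on the auxiliary variables, so that the rule becomes a finite binary tree. Each test splits a state into two orthogonal projections. Hence the final states are mutually orthogonal and sum to the identity. The probabilities along a branch telescope, so a final state $Q$ is reached with probability $\|QG_j\|^2$.

Let $\Pi$ be the sum of the final states in which every term has been eliminated. The projections $Q_i$ only decrease along a branch, so $\Pi$ annihilates $W$. Thus
\[
1-\kappa_j\ge\|\Pi G_j\|^2=\PP_j(\text{all terms are eliminated}).
\]
Averaging over the auxiliary variables completes the proof.
\end{proof}

In section~\ref{sec:one}, each coordinate eliminated at most one term. Now $r$ may be much larger than $d$, so each coordinate must eliminate many terms. We distribute the terms at random, which allows \eqref{eq:trace} to control the failures of all the waves together.

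\begin{lemma}\label{lem:cap}
It holds that $\sum_j\kappa_j\le4r/d$.
\end{lemma}

\begin{proof}
Let $M=\lfloor(d+1)/4\rfloor$ and $L=d+1-3M$, so that $1\le M\le L\le M+3$. Divide the $d-1$ coordinates into $L+M-1$ \emph{working} coordinates and $2M-1$ \emph{reserve} coordinates. Place $L$ of the working coordinates in slots numbered $1,\dots,L$, and draw independent uniform labels $\sigma_1,\dots,\sigma_r\in\{1,\dots,L\}$. The rule has two stages.

\begin{enumerate}
\item For $\alpha=1,\dots,r$, test $\alpha$ at the coordinate currently in slot $\sigma_\alpha$. If the test fails, put $\alpha$ on a waiting list and replace that coordinate by an unused working coordinate. At the $M$th failure no replacement is left, and the whole rule stops.
\item Go through the reserve coordinates while the waiting list is nonempty. At each one, test the first waiting term, and remove it from the list if the test passes.
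\end{enumerate}
Let $Z\le M$ be the number of failures in the first stage.

We begin with the second stage. By \eqref{eq:trace} with $|B|=1$, a test at an unused coordinate passes with probability at least $1/2$, whatever the past. Let $Y$ be binomial with parameters $2M-1$ and $1/2$. Given a first stage with $Z=z<M$, the probability that some term remains is at most
\[
\PP(Y<z)\le z\,\EE\frac1{Y+1}=z\,\frac{1-2^{-2M}}M\le\frac zM .
\]
The bound $z/M$ is trivial when $z=M$. Lemma~\ref{lem:rule} therefore gives
\begin{equation}\label{eq:kZ}
\kappa_j\le\frac1M\,\EE_jZ .
\end{equation}

We turn to the first stage. Let $B$ be a random subset of $\{1,\dots,r\}$ that contains each element independently with probability $1/L$. We claim that, for every working coordinate $i$,
\begin{equation}\label{eq:fail}
\PP_j(\text{a test at }i\text{ fails})\le\EE\|P_{i,B}\,g_{i,j}\|^2 .
\end{equation}
A failure at $i$ can occur only if $i$ enters a slot. Condition on the labels used and the outcomes seen up to that moment. Suppose that $i$ enters slot $c$ just after the term $\alpha_0$ has been tested, with $\alpha_0=0$ for the initial coordinates. The labels $\sigma_\alpha$ with $\alpha>\alpha_0$ are still independent and uniform. Hence
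\[
B'=\{\alpha>\alpha_0\mid\sigma_\alpha=c\}
\]
has the same distribution as $B\cap\{\alpha_0+1,\dots,r\}$.

Now condition on the remaining labels as well. Let $B'_\ell$ consist of the $\ell$ smallest elements of $B'$, and put $y_\ell=1-\|P_{i,B'_\ell}\,g_{i,j}\|^2$. The elements of $B'$ are tested at $i$ in increasing order, until one fails or the first stage ends. After $\ell$ passes we have $Q_i=I-P_{i,B'_\ell}$, by Gram--Schmidt orthogonalization. Thus the $\ell$th test at $i$, if it takes place, passes with probability $y_\ell/y_{\ell-1}$, regardless of the outcomes at other coordinates. The probability that it takes place and fails is therefore at most $y_{\ell-1}-y_\ell$. These bounds sum to $\|P_{i,B'}\,g_{i,j}\|^2$. This quantity is monotone in $B'$, so averaging proves \eqref{eq:fail}.

Each working coordinate fails at most once, and the distribution of $B$ does not depend on $j$. Combining \eqref{eq:kZ}, \eqref{eq:fail} and \eqref{eq:trace}, we obtain
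\[
\sum_j\kappa_j\le\frac1M\sum_{i\text{ working}}\EE\sum_j\|P_{i,B}\,g_{i,j}\|^2\le\frac{(L+M-1)\,r}{2LM}.
\]
Since $d=L+3M-1$, it remains to check that $(L+M-1)(L+3M-1)\le8LM$. For $M=1$, this reads $L(L+2)\le8L$ and holds because $L\le4$. For $M\ge2$, we have $M\le L\le3M$, and so
\[
(L+M)(L+3M)-8LM=(L-M)(L-3M)\le0 .\qedhere
\]
\end{proof}

\subsection{Approximation of Multi-scale Functions}

Consider a square-summable series over the separated family, ordered by amplitude:
\begin{equation}\label{eq:u}
u=\sum_jc_j\,\psi_{\bm k^j,\phi_j},\qquad c_1\ge c_2\ge\dots\ge0 .
\end{equation}
For integers $n\ge0$, let $S(n)=\sum_{j>n}c_j^2$ be the energy outside the $n$ largest waves. Extend $S$ to $[0,\infty)$ by linear interpolation.

\begin{theorem}\label{thm:sum}
Let $d\ge3$, and let $u$ be given by \eqref{eq:u}. Then, for every $r\ge0$,
\begin{equation}\label{eq:two}
S(4r/d)\le E_r(u)^2\le S(\lfloor r/d\rfloor).
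\end{equation}
Moreover, for every integer $\rho\ge1$,
\begin{equation}\label{eq:rho}
E_r(u)^2\le S(\lfloor r/\rho\rfloor)+\tau_d(\rho)\|u\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $F\in\M_r$. Separation in the last variable gives
\[
u[\bar g_{d,j}]=2^{-1/2}c_j\ee^{\ii\phi_j}G_j,\qquad\text{while}\qquad F[\bar g_{d,j}]\in W .
\]
Hence $\|(u-F)[\bar g_{d,j}]\|^2\ge c_j^2(1-\kappa_j)/2$. Contraction of the real function $u-F$ with $g_{d,j}$ gives the complex conjugate, which has the same norm. By \eqref{eq:bessel},
\[
\|u-F\|^2\ge\sum_jc_j^2(1-\kappa_j).
\]
We have $0\le\kappa_j\le1$, and $\sum_j\kappa_j\le4r/d$ by Lemma~\ref{lem:cap}. Under these constraints, the right-hand side is smallest when the available mass is placed on the first indices, and its value is then $S(4r/d)$.

For \eqref{eq:rho}, approximate each of the $\lfloor r/\rho\rfloor$ largest waves with $\rho$ terms, using Theorem~\ref{thm:wave}. By \eqref{eq:proj}, each approximant can be taken with spectrum in the mirror set of its wave. These sets are disjoint, so the squared errors add. Taking $\rho=d$ gives the upper bound in \eqref{eq:two}.
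\end{proof}

\begin{corollary}\label{cor:m}
Let $u$ be a sum of $m$ separated waves of equal nonzero amplitude, and let $0<\varepsilon<1$. The least rank $r_\varepsilon$ with $E_{r_\varepsilon}(u)\le\varepsilon\|u\|$ satisfies
\[
(1-\varepsilon^2)\,\frac{md}4\le r_\varepsilon\le m\Big\lceil\frac d2+\sqrt{d\log(1/\varepsilon)}\Big\rceil .
\]
\end{corollary}

\begin{proof}
Here $S(t)=\max(1-t/m,0)\|u\|^2$, which gives the lower bound. For $\rho\ge d/2$, Hoeffding's inequality gives $\tau_d(\rho)\le\exp(-2(\rho-d/2)^2/d)$. The upper bound follows from \eqref{eq:rho} with $r=m\rho$.
\end{proof}

\begin{remark}
Every matrix unfolding of \eqref{eq:u} has the singular values $c_j/\sqrt2$, each repeated twice. Unfoldings therefore give only $E_r(u)^2\ge S(r/2)$, and Theorem~\ref{thm:sum} improves the rank scale by a factor $d/8$. In particular, $m$ separated waves with arbitrary nonzero amplitudes have real border rank at least $md/4$, although their complex CP rank and their TT ranks are $2m$. Letting $d\to\infty$ and then $\varepsilon\to0$ in Corollary~\ref{cor:m} shows that the constant $4$ in \eqref{eq:two} cannot be replaced by any number below $2$.
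\end{remark}

\section{Examples}\label{sec:ex}

We now apply the results to solutions of PDEs. All numbers below are evaluations of the formulas above, and no training is involved.

\subsection{Poisson and Helmholtz Equations}

Let $\mathcal L=-\Delta+\lambda^2$ with $\lambda\ge0$ and periodic boundary conditions. Take $u=\psi_{\bm k,\phi}$ with $\bm k$ of order $d$, so that $f=\mathcal Lu=\mu u$ with $\mu=4\pi^2|\bm k|^2+\lambda^2$. The symbol of $\mathcal L$ equals $\mu$ on the whole mirror set. Hence every $F\in\M_r$ with periodic $H^2$ components satisfies
\[
\|\mathcal LF-f\|\ge\|P_{\bm k}(\mathcal LF-f)\|=\mu\|P_{\bm k}F-u\|,
\]
with equality when $F=P_{\bm k}F$. By Theorem~\ref{thm:wave}, the infimum of the residual loss $\|\mathcal LF-f\|^2$ is exactly $\tau_d(r)\|f\|^2$. Table~\ref{tab} lists the errors for $d=12$. They are the same for low and high frequencies, and no choice of Fourier features can reduce them.

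\begin{table}[h]
\centering
\caption{Optimal relative $L_2$ error of the real CP format for a plane wave of order $12$.}\label{tab}
\begin{tabular}{cccccccc}
\hline
Rank $r$&2&4&6&8&10&11&12\\
\hline
$2^{11}\tau_{12}(r)$&2036&1816&1024&232&12&1&0\\
Error&0.997&0.942&0.707&0.337&0.077&0.022&0\\
\hline
\end{tabular}
\end{table}

\subsection{Wave Equation}

Let $\bm\xi\in\mathbb R^d\setminus\{0\}$ be arbitrary, and let $\omega$ be a positive integer multiple of $\pi$. The function $u=\cos(\bm\xi\cdot\bm x-\omega t)$ solves $u_{tt}=c^2\Delta u$ on $\Omega\times(0,1)$ with $c=\omega/|\bm\xi|$. As in \cite{HQY}, we treat time as one more variable of the network. The time factor has $p=1/2$, so Theorem~\ref{thm:gen} gives
\[
\frac{E_r(u)^2}{\|u\|^2}=\PP(X_1+\dots+X_d\ge r),\qquad
\PP(X_i=1)=\frac12\Big(1-\Big|\frac{\sin\xi_i}{\xi_i}\Big|\Big),
\]
where the quotient is read as $1$ when $\xi_i=0$. Thus a slowly varying coordinate shifts the transition rank by about $\xi_i^2/12$, and a rapidly oscillating one shifts it by about $1/2$. If $d\to\infty$ with $|\bm\xi|$ fixed and $\max_i|\xi_i|\to0$, the squared relative error tends to the tail of a Poisson distribution with mean $|\bm\xi|^2/12$.

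\subsection{Transport Equation}

Let $h$ be $1$-periodic and square integrable with mean zero. The ridge function $u=h(x_1+\dots+x_d)$ is a weak solution of $\bm b\cdot\nabla u=0$ whenever $\sum_ib_i=0$. Its frequencies are separated, so Theorem~\ref{thm:sum} applies to every such profile.

For the sawtooth $h(y)=\sum_{j\ge1}j^{-1}\sin(2\pi jy)$, the ratio $S(n)/\|u\|^2=6\pi^{-2}\sum_{j>n}j^{-2}$ lies between $6\pi^{-2}/(n+1)$ and $1/(n+1)$. The lower estimate extends to non-integer $n$ by convexity. Consequently, for all $d\ge3$ and $r\ge1$,
\[
\frac6{\pi^2}\,\frac d{d+4r}\le\frac{E_r(u)^2}{\|u\|^2}\le\frac dr .
\]
A small relative error $\varepsilon$ therefore costs real CP rank of order $d/\varepsilon^2$, whereas TT ranks of order $1/\varepsilon^2$ suffice in every dimension.

\section{Conclusion}\label{conclusion}\label{sec:con}

We determined how well a real CP network can isolate one frequency within its mirror set. The optimal squared error is a binomial tail, with a transition at half the number of oscillating variables, and it is not attained at any intermediate rank. For sums of separated waves, a randomized elimination argument shows that a network of rank $r$ resolves on the order of $r/d$ waves. This obstruction depends on the number of nonzero frequency entries and persists under any frequency adaptation. It disappears in the TT format, and also in the CP format if the components are complex and the real part of the output is taken.

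Some questions remain. We have located the optimal constant in \eqref{eq:two} only within the interval $[2,4]$, and we do not know whether it is always optimal to divide the terms among the waves and approximate each wave separately. Our results also concern approximation alone. Whether gradient-based training passes through the error levels $\tau_s(r)$, as the cascades conjectured in \cite{YGG} suggest for $s=3$, is left open.

\end{document}
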